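\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Is a Mixture of Products\\ Harder to Learn than a Noisy Parity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare density estimation for mixtures of product distributions on $\{0,1\}^n$ with the learning of sparse parities under random noise. The second problem is known to reduce to the first. We prove the converse. For every fixed $k$, with no assumption on weights, means or separation, the optimal exponent of $n$ for learning mixtures of $k$ products equals that for noisy parities of $d_k$ variables, up to an additive absolute constant. Here $d_k$ is the highest order of independence that such a mixture can have without being a product. The equivalence holds for arbitrary algorithms, and it gives an unconditional algorithm that is faster, for large $k$, than any statistical query algorithm. For a growing number of components, we show that mixtures of subcubes with inverse polynomial weights can be learned in polynomial time if and only if noisy parities of logarithmically many variables can.
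\end{abstract}

\section{Introduction}

A mixture of product distributions describes $n$ binary variables that become independent once a hidden class is known. With $k$ classes, polynomially many samples determine the distribution to any given accuracy, but the known algorithms take time $n^{f(k)}$ with $f$ unbounded. Feldman, O'Donnell and Servedio~\cite{FOS} obtained $f(k)=O(k^3)$, and Chen and Moitra~\cite{CM} obtained $f(k)=O(k^2)$.

There is evidence that the exponent has to grow. Mixtures of products encode decision trees~\cite{FOS}, and they encode very noisy parities of $\Omega(\sqrt k)$ variables, which gives a lower bound for statistical query algorithms~\cite{CM}. Learning decision trees under the uniform distribution itself reduces to learning sparse noisy parities~\cite{FGKP}. Thus the evidence comes down to a single obstacle. It concerns rather special mixtures, in which all but a few variables are fair coins, whereas the components of a general mixture may differ in every variable and at every scale. This leaves the following question.

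\begin{problem}\label{prob}
How does the time needed to learn a mixture of $k$ products depend on $k$? Are sparse noisy parities the only obstacle, or are some mixtures harder?
\end{problem}

Let $\alpha(k)$ be the optimal exponent of $n$ for learning mixtures of $k$ products, and $\beta(d)$ the optimal exponent for noisy parities of at most $d$ variables (Definition~\ref{def:exponents}). Let $d_k$ be the largest $d$ for which some mixture of $k$ products is $d$-wise independent but is not a product. For fixed $k$ we answer Problem~\ref{prob} as follows.

\begin{theorem}\label{thm:fixed}
There is an absolute constant $c_0$ such that, for every $k\geq2$,
\[
\beta(d_k)-1\;\leq\;\alpha(k)\;\leq\;\beta(d_k)+c_0 .
\]
\end{theorem}

The proof does not need the value of $d_k$, which satisfies $\Omega(\sqrt k)\leq d_k\leq k$, see~\cite{CM}. In particular, $\alpha$ is bounded if and only if $\beta$ is bounded. Any improvement for parities passes to all mixtures. Valiant's algorithm~\cite{Valiant} gives $\beta(d)\leq 0.8d+O(1)$, and so:

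\begin{corollary}\label{cor}
For every $k\geq 2$ there is a constant $C_k$ such that mixtures of $k$ products can be learned to accuracy $\epsilon$ in time $n^{0.8d_k+O(1)}(2/\epsilon)^{C_k}$. The exponent of $n$ is at most $0.8k+O(1)$.
\end{corollary}

By the orthogonality argument of~\cite{BFJKMR}, a statistical query algorithm of tolerance $\tau$ needs $\Omega_k(\tau^2n^{d_k})$ queries for this task when $\epsilon$ is small. If a query is charged its usual cost $\tau^{-2}$, then Corollary~\ref{cor} is out of reach for such algorithms once $k$ is large.

Our second result lets the number of components grow with $n$. A \emph{subcube} is a product distribution with all means in $\{0,\frac12,1\}$.

\begin{theorem}\label{thm:growing}
The following statements are equivalent.
\begin{enumerate}
\item Parities of at most $d$ variables with noise rate at most $(1-\gamma)/2$ can be learned in time $\poly(n,2^d,1/\gamma)$.
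\item Mixtures of subcubes with all weights at least $w$ can be learned in time $\poly(n,1/w,1/\epsilon)$.
\item For every fixed $q\geq2$, the same holds for mixtures of products with all weights at least $w$ and all means in $\{0,1/q,\ldots,1\}$.
\end{enumerate}
\end{theorem}

The closest earlier results are the reductions of Feldman, Gopalan, Khot and Ponnuswami~\cite{FGKP} for supervised learning, and the equivalence between noisy parities and junta distributions shown by Beretta~\cite{Beretta}. In both, the data have bounded density with respect to the uniform distribution. A mixture of products can be nearly singular with respect to every single product distribution, and a parity algorithm promises nothing on such data. Most of our work goes into producing examples on which it does have to succeed.

\bigskip

Section~\ref{sec:defs} defines the two problems and states the results that we quote. Section~\ref{sec:tools} prepares the reductions. Sections~\ref{sec:contam}--\ref{sec:subspace} treat contaminated parities, products with a few dependent variables, and products with means in a known subspace. Sections~\ref{sec:fourier} and~\ref{sec:covers} treat large Fourier coefficients and covers of a mixture by products. Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:discussion} discusses their limits.

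\section{Mixtures of products and noisy parities}\label{sec:defs}

For $\mu\in[0,1]^n$ let $P_\mu$ be the product distribution on $\{0,1\}^n$ with mean $\mu$. Two distributions are \emph{within $\epsilon$} if their total variation distance $\TV$ is at most $\epsilon$. We write $x_A$ for the restriction of $x$ to $A\subseteq[n]$, $P^A$ for the marginal of $P$ on $A$, and $x^A=\prod_{i\in A}x_i$. Running times count arithmetic operations on real numbers, and we assume $n\geq2$.

\begin{definition}
A \emph{mixture of $k$ products} is a distribution $P=\sum_{z\in[k]}w_zP_{\mu_z}$ with $w_z\geq0$ and $\sum_zw_z=1$. We write $X$ for a sample and $Z$ for its hidden class. An algorithm \emph{learns} $P$ to accuracy $\epsilon$ if, from independent samples and with probability at least $2/3$, it returns a \emph{hypothesis} within $\epsilon$ of $P$. A hypothesis is a distribution given by circuits for sampling it and for evaluating its probabilities.
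\end{definition}

Conditioning on any event that depends only on $X_A$ changes the weights but leaves the components on the other variables as they were. The result is again a mixture of $k$ products. This observation is used in~\cite{MM} to exclude parity-like distributions from small mixtures, and in~\cite{CM} for learning.

\begin{definition}
The \emph{noisy parity} $N_{S,\gamma}$ is the distribution of examples $(u,y)\in\{\pm1\}^n\times\{\pm1\}$ with probabilities $2^{-n-1}(1+\gamma\,y\,u^S)$. We call $\gamma$ its \emph{bias}. An \emph{$(n,d,\gamma)$-solver} is an algorithm that, given examples from $N_{S,\gamma'}$ for any $|S|\leq d$ and $\gamma'\geq\gamma$, returns $S$ with probability at least $1/2$.
\end{definition}

We apply solvers to fewer than $n$ variables by padding with fair coins, and we stop every subroutine when it exceeds its time bound.

\begin{definition}\label{def:exponents}
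The number $\alpha(k)$ is the infimum of all $a$ such that, for some $C$, mixtures of $k$ products can be learned in time $n^a(2/\epsilon)^C$. The number $\beta(d)$ is the infimum of all $b$ such that, for some $C$, there is an $(n,d,\gamma)$-solver running in time $n^b(2/\gamma)^C$.
\end{definition}

We quote three results.
\begin{enumerate}
\item[(F1)] Given polynomially many samples from a distribution within $\tau$ of a binary product distribution, one can compute in polynomial time, with high probability, a product distribution within $O(\sqrt{\tau\log(1/\tau)})$ of it~\cite{DKKLMS}.
\item[(F2)] Given samples from $P$ and a list of hypotheses, one of them within $\epsilon$ of $P$, the Scheff\'e tournament selects with high probability one within $O(\epsilon)$ of $P$. Its time is polynomial in $1/\epsilon$ and the total size of the list~\cite{DL}.
\item[(F3)] If $\phi,\psi\geq0$ are continuous semialgebraic functions on a compact semialgebraic set, and $\phi$ vanishes wherever $\psi$ does, then $\phi^C\leq C\psi$ for some $C$. This is the \L{}ojasiewicz inequality~\cite[Section~2.6]{BCR}.
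\end{enumerate}

\section{Tools for the reductions}\label{sec:tools}

In Sections~\ref{sec:contam}--\ref{sec:subspace} we fix $k\geq2$, put $d=d_k$, and fix an $(n,d,\gamma)$-solver with running time $n^b(2/\gamma)^{C_1}$, where $C_1\geq1$. The letter $C$ stands for constants that depend on $k,b,C_1$ and may change between occurrences. Exponents written $O(1)$ are absolute.

\subsection{Contaminated parities}\label{sec:contam}

Our examples will be at a small distance from a noisy parity, but this distance will not decrease with $n$. A solver that reads $n^b$ examples can notice it. Multiplying examples together, an operation familiar from~\cite{BKW}, reduces the distance faster than it reduces the bias.

\begin{lemma}\label{lem:contam}
There is a $C$ with the following property. Let $Q$ be within $\tau\leq(\gamma/2)^C$ of $N_{S,\gamma'}$, where $|S|\leq d$ and $\gamma'\geq\gamma$. Then $S$ can be found from samples of $Q$, with probability at least $1/4$, in time $n^{b+O(1)}(2/\gamma)^C$.
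\end{lemma}

\begin{proof}
Put $g=\gamma/2$ and $c=\E_Q[yu^S]$. Then $|c-\gamma'|\leq2\tau$, so $c\geq g$. Write $Q=N_{S,c}+D$, where $\|D\|_1\leq4\tau$. The Fourier transform of $N_{S,c}$ is supported on the characters $1$ and $yu^S$, and that of $D$ vanishes on both. Hence $N_{S,c}*D=0$. The entrywise product of $t$ independent examples therefore has the law
\[
Q^{*t}=N_{S,c^t}+D^{*t},\qquad \|D^{*t}\|_1\leq(4\tau)^t .
\]
Take $t=\lceil\log n/(C_1\log(1/g))\rceil$, so that $n\leq g^{-C_1t}\leq ng^{-C_1}$. Run the solver with bias parameter $g^t$ on such products. Its time $T=n^b(2/g^t)^{C_1}$ satisfies both $T\leq n^{b+1}(2/g)^{C_1}$ and $T\leq g^{-C_1(b+2)t}$. If $16\tau\leq g^{C_1(b+2)}$, then $T(4\tau)^t\leq1/4$. So the whole input of the solver is within $1/4$ of a valid one.
\end{proof}

\subsection{Products with a few dependent variables}\label{sec:junta}

The following is the only place where the solver enters the proof of Theorem~\ref{thm:fixed}.

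\begin{proposition}\label{prop:junta}
There is a $C$ with the following property. Let $Q$ be within $\tau\leq(\epsilon/2)^C$ of $J\otimes\Pi$, where $J$ is a mixture of $k$ products on an unknown set $H$ of at most $k$ variables, and $\Pi$ is a product on the other variables. Then $Q$ can be learned to accuracy $\epsilon$, with probability at least $1-\epsilon$, in time $n^{b+O(1)}(2/\epsilon)^C$.
\end{proposition}

\begin{proof}
We grow a set $F\subseteq H$, starting from $F=\emptyset$. Let $x,x',x''$ be independent samples from $J\otimes\Pi$. For $a\in\{0,1\}^F$, $j\notin F$, and $S$ disjoint from $F\cup\{j\}$ with $|S|\leq d$, put
\begin{equation}\label{eq:c}
c(a,j,S)=\E\Big[\one\{x_F=a\}\,(x_j-x''_j)\prod_{i\in S}(x_i-x'_i)\Big].
\end{equation}
A variable outside $H$ contributes an independent factor of mean zero. So $c(a,j,S)=0$ unless $S\cup\{j\}\subseteq H$.

Let $\gamma=(\epsilon/2)^{C_2}$, with $C_2$ chosen below. We show how to find a triple with $|c(a,j,S)|\geq\gamma$ if there is one. Try all $a$, all $j$, and both signs $\sigma$. From three samples form an example $(u,y)$ whose entries are conditionally independent signs with means
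\[
x_i-x_i'\quad\text{for }u_i,\ i\notin F\cup\{j\},\qquad\qquad
\sigma\,\one\{x_F=a\}(x_j-x_j'')\quad\text{for }y .
\]
For the right choices, $\E[yu^S]=|c(a,j,S)|$. Let $H'$ consist of the entry $y$ and the entries $u_i$ with $i\in H$. Then $|H'|\leq k$, and the other entries are fair coins independent of those in $H'$.

To isolate the character $yu^S$ we average over a random subgroup, as in~\cite{FGKP}. Draw $k$ uniform sign vectors $v_1,\ldots,v_k$ once. Multiply each example by the product of a fresh random subset of them. With probability at least $2^{-k^2}$, the restrictions of $v_1,\ldots,v_k$ to $H'$ generate the subgroup $\{yu^S=1\}$ of $\{\pm1\}^{H'}$. The new law on $H'$ is then invariant under this subgroup and has the same mean of $yu^S$. Thus the new examples have exactly the law $N_{S,|c(a,j,S)|}$.

With samples from $Q$ in place of $J\otimes\Pi$, their law is within $3\tau$ of this one. If $\tau$ is at most a large enough power of $\gamma/2$, then Lemma~\ref{lem:contam} applies, and $C\log(n/\epsilon)$ repetitions propose $S$ with high probability.

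For each proposed triple, estimate the expectation~\eqref{eq:c} under $Q$ to within $\gamma/8$. It differs from $c(a,j,S)$ by at most $6\tau\leq\gamma/8$. If some estimate has absolute value at least $\gamma/2$, then its $j$ lies in $H$. Add this $j$ to $F$ and start again. After at most $k$ additions the search ends, and all $|c(a,j,S)|$ are smaller than $\gamma$.

By Lemma~\ref{lem:stable} below, $Q$ is now within $\tau+C\gamma^{1/C}$ of $J^F\otimes\Pi'$, where $\Pi'$ is a product on the variables outside $F$ and $C$ depends only on $k$. Estimate $Q^F$ by empirical frequencies and $\Pi'$ by (F1). For large enough $C_2$, the product of the two estimates is within $\epsilon$ of $Q$.
\end{proof}

The next lemma explains why parities of $d_k$ variables are enough.

\begin{lemma}\label{lem:stable}
If all the numbers~\eqref{eq:c} have absolute value at most $\gamma$, then $J$ is within $C\gamma^{1/C}$ of $J^F\otimes\bigotimes_{j\in H\setminus F}J^{\{j\}}$, where $C$ depends only on $k$.
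\end{lemma}

\begin{proof}
Suppose first that $\gamma=0$. Expanding~\eqref{eq:c} gives
\[
c(a,j,S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\E[x^{S\setminus S'}]\,\Cov\big(x_j,\one\{x_F=a\}x^{S'}\big).
\]
By induction on $|S|$ all these covariances vanish. So $x_j$ is independent of $(x_F,x_S)$ whenever $|S|\leq d$. Given $x_F=a$, the variables in $H\setminus F$ are therefore $(d+1)$-wise independent, with marginals that do not depend on $a$. Their conditional law is a mixture of $k$ products, so it is a product by the definition of $d_k$. This proves the case $\gamma=0$.

Both the distance in the statement and $\max|c(a,j,S)|$ are continuous semialgebraic functions of the weights and means of $J$. Up to relabeling there are finitely many pairs $F\subseteq H$. The general case follows from (F3).
\end{proof}

\subsection{Products with means in a known subspace}\label{sec:subspace}

A grid search in a subspace of dimension $k$ would cost $n^{\Omega(k)}$. We avoid this by letting single samples guide the search.

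\begin{proposition}\label{prop:subspace}
Let $W\subseteq\R^n$ be a known subspace of dimension $1\leq r\leq k+1$, let $\zeta>0$ and $\eta\leq1/4$, and let $\mu\in W\cap[\zeta,1-\zeta]^n$. Suppose that a mixture $P$ has a component of weight at least $\eta$ that is within $\eta$ of $P_\mu$. From samples of $P$, in time $Cn^{O(1)}$, one can compute $o\in(0,1)^n$ such that $\TV(P_\mu,P_o)\leq\eta$ with probability at least $n^{-1/k}\eta^C$.
\end{proposition}

\begin{proof}
We shrink a polytope $\Kcal\ni\mu$, starting from $W\cap[\zeta,1-\zeta]^n$. For $p\in\Kcal$ let $p_e$ range over the $2n$ numbers $p_i$ and $1-p_i$. Put $\kappa=r+1$. Call $o\in\Kcal$ a \emph{center} if $p_e\leq\kappa o_e$ for all $p\in\Kcal$ and all $e$. Any $r+1$ of the conditions $\kappa o_e\geq\max_{\Kcal}p_e$ are met by the average of the corresponding maximizers. So a center exists by Helly's theorem, and it is found by $2n+1$ linear programs in dimension $r$. Define
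\[
\langle v,v'\rangle_o=\sum_i\frac{v_iv_i'}{o_i(1-o_i)},\qquad \rho=\max_{p\in\Kcal}\|p-o\|_o .
\]
Note that $\|p-p'\|_o^2=\sum_e(p_e-p'_e)^2/o_e$ and $|p_e-o_e|\leq\kappa o_e$. In particular $\rho^2\leq2\kappa n$.

One round goes as follows. Choose an orthonormal basis $v_1,\ldots,v_r$ of $W$ for this inner product, and draw $x\sim P$. Draw $c_j$ uniformly from the interval of radius $2\kappa\sqrt r+1$ around $\langle x,v_j\rangle_o$. With $\theta=\eta^2/(4\kappa)$, replace $\Kcal$ by
\[
\Kcal'=\big\{p\in\Kcal\colon|\langle p,v_j\rangle_o-c_j|\leq\theta/(2\sqrt r)\text{ for all }j\big\}.
\]
If $\Kcal'$ is empty, return $(\frac12,\ldots,\frac12)$.

Under $P_\mu$ the statistic $\langle x,v_j\rangle_o$ has mean $\langle\mu,v_j\rangle_o$ and variance at most $\kappa^2$. By Chebyshev's inequality, all $r$ deviations are at most $2\kappa\sqrt r$ with probability at least $3/4$. Under $P$ this event has probability at least $\eta/2$. Taking the choice of the $c_j$ into account, $\mu\in\Kcal'$ with probability at least $\eta^C$.

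Let $o'$ be a center of $\Kcal'$, with radius $\rho'$, and let $p\in\Kcal'$. Then $\|p-o'\|_o\leq\theta$. Let $B=\{e\colon o'_e<o_e/2\}$. The indices outside $B$ contribute at most $2\theta^2$ to $\|p-o'\|_{o'}^2$. Since $\sum_Bo_e\leq4\|o'-o\|_o^2\leq4\rho^2$, those in $B$ contribute at most
\[
\kappa\sum_{e\in B}|p_e-o'_e|\leq\kappa\theta\Big(\sum_{e\in B}o_e\Big)^{1/2}\leq2\kappa\theta\rho .
\]
It follows that $\rho'\leq\eta\max\{1,\rho\}^{1/2}$. After $t\geq1$ rounds, therefore, $\rho\leq\eta(2\kappa n)^{2^{-t}}$.

Put $s=\log(2\kappa n)/\log(1/\eta)$ and $t=\lceil\log_2(1+s)\rceil$. After $t$ rounds $\rho\leq1$, and after one more $\rho\leq\eta$. Return the center $o$. If $\mu$ has survived, then $\mathrm{KL}(P_\mu\|P_o)\leq\|\mu-o\|_o^2\leq\eta^2$, and Pinsker's inequality gives the claim. Finally $C(t+1)\leq s/k+C'$ for a constant $C'$, so $\mu$ survives with probability at least $\eta^{s/k+C'}=(2\kappa n)^{-1/k}\eta^{C'}$.
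\end{proof}

\subsection{Large Fourier coefficients}\label{sec:fourier}

We turn to the tools for Theorem~\ref{thm:growing}, where every loss must be polynomial in the number of components. The first is the reduction of~\cite{FGKP}, adapted to unlabeled data and biased products. For $\nu\in[0,1]^n$ put $\psi_{\nu,S}(x)=\prod_{i\in S}(x_i-\nu_i)$. A \emph{sampler} for a measure $m$ of mass at most one returns $x$ with probability $m(x)$, and otherwise reports failure.

\begin{lemma}\label{lem:heavy}
Suppose that we have $\nu$, a sampler for a measure $m\leq KP_\nu$ with $K\geq1$, and an $(n,d,\gamma)$-solver with running time $T$. In time $\poly(n,K,T,\log(1/\xi))$ one can compute a list of sets that contains any given $S$ with $|S|\leq d$ and $|\sum_xm(x)\psi_{\nu,S}(x)|\geq\gamma$, with probability at least $1-\xi$.
\end{lemma}

\begin{proof}
We always list the empty set, so let $S\neq\emptyset$. From a sample $x$, draw independent signs $u_i$ with means $x_i-\nu_i$. On failure draw $u$ uniformly. This map sends $P_\nu$ to the uniform distribution. Hence $u$ has density at most $2K$, and the squares of its Fourier coefficients sum to at most $2K$. Also $c=\E[u^S]$ equals $\sum_xm(x)\psi_{\nu,S}(x)$.

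Draw $h=\lceil\log_2(64KT^2)\rceil$ uniform sign vectors, and multiply each $u$ by the product of a fresh random subset of them. This keeps the coefficients of the characters that equal $1$ on all $h$ vectors, and removes the others. The character $u^S$ is kept with probability $2^{-h}$. Given this, every other nonconstant character is kept with probability $2^{-h}$. By Markov's inequality, with conditional probability at least $1/2$, the new density has $L^2$ distance at most $(4K2^{-h})^{1/2}\leq1/(4T)$ from $1+cu^S$.

Guess $j\in S$ and the sign of $c$. Use $\operatorname{sign}(c)u_j$ as the label, and replace the entry $u_j$ by a fair coin. The solver now returns $S\setminus\{j\}$ with probability at least $1/4$. Altogether one trial succeeds with probability $\Omega(1/(nKT^2))$, and we repeat it.
\end{proof}

\subsection{Covers by products}\label{sec:covers}

Fix $q\geq2$. In this section $P$ has all means in the grid $\{0,1/q,\ldots,1\}$ and all weights at least $w$, so it has at most $1/w$ components. Constants depend only on $q$.

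\begin{definition}
A grid vector $\nu$ \emph{$s$-covers} $\mu$ if the two differ in at most $s$ coordinates, and $0<\nu_i<1$ in each of these. An \emph{$s$-cover} of $P$ is a list of grid vectors such that every $\mu_z$ is $s$-covered by one of them.
\end{definition}

A cover provides a known distribution in which $P$ is dense, much like the densifiers of~\cite{DDS}. We show that a cover gives an approximation of $P$, and that an approximation gives a cover. The size and the parameter $s$ of the new cover do not depend on those of the old one, so the two steps can be alternated without loss. Call a signed measure on $\{0,1\}^n$ \emph{tractable} if it is given as a linear combination of products of univariate functions. Its marginals can be evaluated in time polynomial in its size.

\begin{proposition}\label{prop:approx}
Suppose that we have an $s$-cover of $P$ of size $M$. Put $K=M(q+1)^s$ and $\gamma=\delta^2/(6K^2)$, where $0<\delta\leq1$. Using an $(n,s,\gamma)$-solver with running time $T$, one can compute a tractable $\hat P$ with $\|\hat P-P\|_1\leq\delta$, with probability at least $1-\xi$, in time $\poly(n,K,T,1/\delta,\log(1/\xi))$.
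\end{proposition}

\begin{proof}
Let $\bar P$ be the average of the $P_\nu$ over the cover. We work in $L^2(\bar P)$, with the target $f=P/\bar P$ and the atoms
\[
g_{\nu,S}=\frac{P_\nu}{M\bar P}\,\psi_{\nu,S},\qquad|S|\leq s ,
\]
all bounded by $1$. If $\nu$ covers $\mu$, then
\[
P_\mu(x)=P_\nu(x)\prod_{i\colon\mu_i\neq\nu_i}\Big(1+\frac{\mu_i-\nu_i}{\nu_i(1-\nu_i)}(x_i-\nu_i)\Big),
\]
and each fraction has absolute value at most $q$. Hence $f$ lies in the convex hull of the functions $\pm Kg_{\nu,S}$. In particular $f\leq K$.

We run the Frank--Wolfe method~\cite{FW} in this hull, starting from $\hat f=0$. Let $r=f-\hat f$. A step needs a function $g$, either zero or a signed atom, with
\begin{equation}\label{eq:oracle}
\langle r,g\rangle\geq\max_{\nu,S}|\langle r,g_{\nu,S}\rangle|-\delta^2/(2K).
\end{equation}
To find it, split $\hat f$ into positive and negative parts $\hat f_\pm$ and write
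\[
\langle r,g_{\nu,S}\rangle=\sum_x(m_0-Km_++Km_-)(x)\,\psi_{\nu,S}(x),\qquad
m_0=\frac{PP_\nu}{M\bar P},\quad m_\pm=\frac{\hat f_\pm P_\nu}{MK}.
\]
All three measures are at most $KP_\nu$. We can sample $m_0$ by rejection from $P$, and $m_\pm$ by rejection from $P_\nu$. If the maximum in~\eqref{eq:oracle} exceeds $\delta^2/(2K)$, then for a maximizing pair one of the three measures has a coefficient of absolute value at least $\gamma$. So Lemma~\ref{lem:heavy}, applied for every $\nu$, lists this pair. Estimate $\langle r,g\rangle=\E_Pg-\E_{\bar P}[\hat fg]$ to within $\delta^2/(4K)$ for all listed signed atoms and for $g=0$, and take the best. It satisfies~\eqref{eq:oracle}.

Since $f$ lies in the hull, \eqref{eq:oracle} gives $\langle r,Kg-\hat f\rangle\geq\|r\|^2-\delta^2/2$. Replace $\hat f$ by $\hat f+\theta(Kg-\hat f)$ with $\theta=\delta^2/(8K^2)$. The new residual $r'$ satisfies
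\[
\|r'\|^2\leq\|r\|^2-2\theta\big(\|r\|^2-\delta^2/2\big)+4K^2\theta^2=(1-2\theta)\|r\|^2+\tfrac32\theta\delta^2 .
\]
After $O(\theta^{-1}\log(2K/\delta))$ steps we have $\|r\|\leq\delta$. Then $\hat P=\hat f\bar P$ satisfies $\|\hat P-P\|_1\leq\delta$. It is tractable, being a combination of the functions $P_\nu\psi_{\nu,S}$.
\end{proof}

We will read conditional probabilities off $\hat P$. For $i\notin A$ let $r_i(x_A)=P(X_i=1\mid x_A)$, which is the ratio of $a=P(x_A,X_i=1)$ to $a'=P(x_A)$. Let $\hat a,\hat a'$ be the same marginals of $\hat P$. Let $\hat r_i(x_A)$ be $\hat a/\hat a'$ clipped to $[0,1]$, or $0$ if $\hat a'\leq0$. In each of these cases $a'|\hat r_i-r_i|\leq|\hat a-a|+|\hat a'-a'|$. Summing over $x_A$ gives
\begin{equation}\label{eq:cond}
\E_P|\hat r_i(X_A)-r_i(X_A)|\leq2\|\hat P-P\|_1 .
\end{equation}

\begin{proposition}\label{prop:cover}
There is an $s=O(\log(2/w))$ with the following property. From samples of $P$ and a tractable $\hat P$ with $\|\hat P-P\|_1\leq w/(2n)$, one can compute in polynomial time, with probability at least $1-\xi$, an $s$-cover of $P$ of size $(2/w)^{O(1)}\log(2/\xi)$.
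\end{proposition}

\begin{proof}
One trial splits the variables at random into two parts $A$ and $B$ and draws two samples $x,x'$. It forms the vector $\hat r$ with entries $\hat r_i(x_A)$ for $i\in B$ and $\hat r_i(x_B)$ for $i\in A$, and rounds it to the grid. Finally, wherever the rounded entry is $0$ or $1$ and differs from $x'_i$, it replaces the entry by $1/q$. We show that a trial covers a given $\mu_z$ with probability at least $(w/2)^{O(1)}$. Repetition then gives the proposition.

Let $h_{z'}$ be the number of coordinates in which $\mu_{z'}$ and $\mu_z$ differ. Choose $s_0=O(\log(2/w))$ such that $2e^{-s_0/8}\leq w/2$, and $he^{-h/(8q^2)}\leq w^{3/2}$ for all $h\geq s_0$. Call $z'$ \emph{far} if $h_{z'}\geq s_0$. By Hoeffding's inequality, with probability at least $1/2$, every far $z'$ has at least $h_{z'}/4$ differing coordinates in each part. Fix such a split.

Two Bernoulli distributions whose means differ by at least $1/q$ have Hellinger affinity at most $(1-q^{-2})^{1/2}\leq e^{-1/(2q^2)}$. The posterior probability of $z'$ given $x_A$ is at most $\big(P^A_{\mu_{z'}}(x_A)/(wP^A_{\mu_z}(x_A))\big)^{1/2}$. For far $z'$, its expectation under $x\sim P_{\mu_z}$ is therefore at most $w^{-1/2}e^{-h_{z'}/(8q^2)}$. Since $r_i(x_A)$ is the posterior average of the $\mu_{z',i}$,
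\[
\E_{P_{\mu_z}}\sum_{i\in B}|r_i(x_A)-\mu_{z,i}|\leq s_0+\sum_{z'\text{ far}}h_{z'}w^{-1/2}e^{-h_{z'}/(8q^2)}\leq s_0+1 .
\]
The same holds with $A$ and $B$ exchanged. By~\eqref{eq:cond} and $P_{\mu_z}\leq P/w$, passing from $r_i$ to $\hat r_i$ adds at most $1$ in total. So if $x$ comes from class $z$, then $\|\hat r-\mu_z\|_1\leq4s_0+6$ with probability at least $1/2$. The rounded vector then differs from $\mu_z$ in at most $s=\lceil2q(4s_0+6)\rceil$ coordinates.

Suppose that $x'$ also comes from class $z$. The last step of the trial never changes a correct entry. It changes each incorrect entry equal to $0$ or $1$ with probability at least $1/q$, independently. Thus the trial $s$-covers $\mu_z$ with probability at least $w^2q^{-s}/4$.
\end{proof}

\section{Relative difficulty}\label{sec:main}

\subsection{When does a parity solver learn a mixture?}

For fixed $k$ the plan is as follows. Pairwise moments account for all variables except for an unknown set $H$ of at most $k$. We guess a sparse set $R\supseteq H$ and learn the mixture outside $R$. Given the posterior of the class that this yields, the variables in $R$ have the form required by Proposition~\ref{prop:junta}. The use of pairwise moments and of a spanning set of variables goes back to~\cite{FOS,CM}. The bound on mutual information below is a form of the conditioning argument in~\cite{RT}.

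\begin{theorem}\label{thm:upperfixed}
If there is an $(n,d_k,\gamma)$-solver with running time $n^b(2/\gamma)^{C_1}$, then mixtures of $k$ products can be learned in time $n^{b+O(1)}(2/\epsilon)^C$. The term $O(1)$ is absolute, and $C$ depends on $k,b,C_1$.
\end{theorem}

\begin{proof}
Let $\eta$ be a large enough constant power of $\epsilon/2$. We describe a trial that, with probability at least $n^{-1}\eta^C$, returns a hypothesis of size $n^{O(1)}\eta^{-C}$ within $6\epsilon$ of $P$. It then suffices to repeat the trial, apply (F2), and rescale $\epsilon$.

\medskip\noindent\emph{Splitting the variables.}
Let $A$ be the $n\times k$ matrix with entries $A_{iz}=\sqrt{w_z}\,\mu_{z,i}$. Let $H$ index rows that form a basis of the row space and have maximal volume among such bases. Then $|H|\leq k$, and by Cramer's rule every row is a combination of those in $H$ with coefficients in $[-1,1]$.

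Color the variables independently and uniformly with $\ell=\lceil2\eta^{-2}\log k\rceil$ colors. Let $R$ be the first color class and $L$ its complement. For disjoint sets $U,V$, the conditional mutual information $I(Z;X_U\mid X_V)$ is the entropy of $X_U$ given $X_V$ minus its entropy given $Z$. So it does not increase when $V$ grows. If $R_1,\ldots,R_\ell$ are the color classes of $[n]\setminus H$, the chain rule gives
\[
\sum_cI\big(Z;X_{R_c}\mid X_{R_{c'}},\,c'\neq c\big)\leq\sum_cI\big(Z;X_{R_c}\mid X_{R_{c'}},\,c'<c\big)\leq\log k .
\]
By symmetry and Markov's inequality, with probability at least $\ell^{-k}/2$,
\begin{equation}\label{eq:split}
H\subseteq R\qquad\text{and}\qquad I(Z;X_{R\setminus H}\mid X_L)\leq\eta^2 .
\end{equation}
We assume this from now on.

\medskip\noindent\emph{The variables in $L$.}
The matrix $G=A_LA_R^\top$ has rank at most $k$ and entries $\E[X_iX_j]$. Estimate each entry to within $\xi$. Let $W_0$ be spanned by the top $k$ left singular vectors of the estimate, and let $\Lambda$ be the projection onto $W_0^\perp$. Then $\|\Lambda G\|\leq2n\xi$ in operator norm. We have $A_L=\Gamma A_H$ with $\|\Gamma\|\leq\sqrt{nk}$, and $A_LA_H^\top$ consists of columns of $G$. Hence
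\[
\|\Lambda A_L\|^2=\|\Lambda A_LA_H^\top\Gamma^\top\Lambda\|\leq2n\xi\sqrt{nk}.
\]
Put $\zeta=\eta/(3n)$ and $\xi=\eta\zeta^2/(2n\sqrt{nk})$. Whenever $w_z\geq\eta$, the restriction $\mu_{z,L}$ has distance at most $\zeta$ from some $\mu'\in W_0$. The vector $(\mu'+2\zeta\one)/(1+4\zeta)$ lies in $W=W_0+\R\one$ and in $[\zeta/2,1-\zeta/2]^L$. It differs from $\mu_{z,L}$ by at most $3\zeta$ in each entry, so the two product distributions are within $\eta$.

Run Proposition~\ref{prop:subspace} independently $k$ times on $P^L$, and draw a weight vector uniformly from the simplex. With probability at least $n^{-1}\eta^C$, every weight is correct to within $\eta$, and for every $z$ with $w_z\geq\eta$ the $z$-th product found is within $2\eta$ of $P_{\mu_z}^L$. We then have a model for the joint law of $(Z,X_L)$ that is within $C\eta$ of the true one. Let $\hat P^L$ be its marginal on $L$.

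\medskip\noindent\emph{The variables in $R$.}
Let $\pi(x_L)$ and $\hat\pi(x_L)$ be the posteriors of $Z$ under the true law and under the model. Since the joint laws are within $C\eta$, we have $\E\|\pi-\hat\pi\|_1\leq C\eta$. Let $Y$ be $\hat\pi(X_L)$ with its entries rounded down to multiples of $\eta$. It takes at most $(2/\eta)^k$ values. Put $\pi_y=\E[\pi\mid Y=y]$. Then
\begin{equation}\label{eq:bins}
\E\|\pi-\pi_Y\|_1\leq2\,\E\|\pi-Y\|_1\leq C\eta .
\end{equation}
The law $Q_y$ of $X_R$ given $Y=y$ is the mixture of the $P_{\mu_z}^R$ with weights $\pi_y$. By~\eqref{eq:bins}, $P$ is within $C\eta$ of the distribution $P^L(x_L)\,Q_{Y(x_L)}(x_R)$.

Let $\Delta_{zz'}$ be the total variation distance between components $z$ and $z'$ on $R\setminus H$. By~\eqref{eq:split} and Pinsker's inequality, the expected distance on $R\setminus H$ between component $Z$ and the mixture with weights $\pi(X_L)$ is at most $\eta$. The triangle inequality gives $\E[\pi^\top\Delta\pi]\leq2\eta$, and~\eqref{eq:bins} gives $\E[\pi_Y^\top\Delta\pi_Y]\leq C\eta$. If $z(y)$ minimizes $(\Delta\pi_y)_z$, then
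\[
\TV\big(Q_y,\;Q_y^H\otimes P_{\mu_{z(y)}}^{R\setminus H}\big)\leq\pi_y^\top\Delta\pi_y .
\]
Call $y$ \emph{good} if the right side is at most $\sqrt\eta$ and $\Pr(Y=y)\geq\eta(\eta/2)^k$. Then $Y$ is good with probability at least $1-C\sqrt\eta$.

For each $y$ run Proposition~\ref{prop:junta} on $Q_y$, which we sample by rejection, and call the result $\hat Q_y$. We allow a factor $\eta^{-C}$ in time for the rejections, and use the uniform distribution if this is exceeded. For good $y$, the result is within $\epsilon$ of $Q_y$ with probability at least $1-\epsilon-\eta$. The trial returns
\[
\hat P^L(x_L)\,\hat Q_{Y(x_L)}(x_R).
\]
Given the events assumed above, its expected distance from $P$ is at most $2\epsilon+C\sqrt\eta\leq3\epsilon$. So the distance is at most $6\epsilon$ with probability at least $1/2$.
\end{proof}

For a growing number of components we add one variable at a time.

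\begin{theorem}\label{thm:uppergrowing}
For every $q\geq2$ there is a $C$ with the following property. Suppose that there is an $(n,d,\gamma)$-solver with running time $T$, where $d=\lceil C\log(2/w)\rceil$ and $\gamma=(w\epsilon/n)^C$. Then mixtures with means in $\{0,1/q,\ldots,1\}$ and weights at least $w$ can be learned in time $(nT/(w\epsilon))^C$.
\end{theorem}

\begin{proof}
Let $s$ be as in Proposition~\ref{prop:cover}, and put $\delta=\min\{w,\epsilon\}/(2n)$ and $\xi=1/(6n)$. Each marginal $P^{[t]}$ is a mixture of the same kind as $P$. For $t=0$ the empty vector is an $s$-cover.

Given an $s$-cover of $P^{[t]}$, append the entry $1/q$ to each of its vectors. This gives an $(s+1)$-cover of $P^{[t+1]}$. Proposition~\ref{prop:approx} turns it into a tractable approximation with error at most $\delta$. Proposition~\ref{prop:cover} turns that into an $s$-cover of $P^{[t+1]}$ of size $(2/w)^{O(1)}\log n$. Throughout, the number $K$ of Proposition~\ref{prop:approx} is $(n/w)^{O(1)}$, which gives the stated parameters. All $2n$ steps succeed with probability at least $2/3$.

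From the last approximation $\hat P$, define a hypothesis that draws $x_1,\ldots,x_n$ in order, with conditional means $\hat r_i(x_{[i-1]})$. Coupling it with $P$ one variable at a time and using~\eqref{eq:cond}, we find that it is within $2n\delta\leq\epsilon$ of $P$.
\end{proof}

\subsection{When does a mixture learner find a parity?}

The embeddings in this direction are those of~\cite{CM}. We give the argument because Theorem~\ref{thm:fixed} needs the exact value $d_k$.

First, a density estimator finds the set $S$ in $N_{S,\gamma}$. Replacing $u_i$ by a fair coin leaves the distribution unchanged if $i\notin S$, and makes it uniform if $i\in S$. These two distributions are at distance $\gamma/2$. Learn the modified distribution to an accuracy of one tenth of the known lower bound on $\gamma$. The distance of the hypothesis $\hat P$ from the uniform distribution is the mean of $\max\{0,1-2^{n+1}\hat P\}$ over uniform points, and can be estimated by sampling. So $O(n\log n)$ calls to the learner determine $S$.

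\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The upper bound is Theorem~\ref{thm:upperfixed}. For the lower bound put $d=d_k$. Take a mixture of $k$ products that is $d$-wise independent and is not a product. By the maximality of $d$, it has $d+1$ dependent variables $X_0,\ldots,X_d$. The functions $m_i(z)=\mu_{z,i}-\E X_i$ take values in $[-1,1]$. The mean of $\prod_{i\in U}m_i(Z)$ is zero for every nonempty proper subset $U$ of $\{0,\ldots,d\}$, and is some $c\neq0$ for the whole set.

Let $|S|=s\leq d$ and $\theta\in[-1,1]$. In class $z$, give the signs $u_i$ with $i\in S$ the means $m_1(z),\ldots,m_s(z)$, and the other $u_i$ mean zero. Give $y$ the mean $\theta\,m_0(z)m_{s+1}(z)\cdots m_d(z)$. Comparing Fourier coefficients shows that this mixture is $N_{S,\theta c}$. Thus every noisy parity of at most $d$ variables with bias at most $|c|$ is a mixture of $k$ products.

Given examples of bias at least $\gamma$, multiply the labels by independent signs of mean $|c|$. The bias now lies between $|c|\gamma$ and $|c|$, and the procedure above applies. Hence $\beta(d_k)\leq\alpha(k)+1$.
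\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growing}]
Statement 1 implies statement 3 by Theorem~\ref{thm:uppergrowing}, and statement 2 is the case $q=2$ of statement 3. Assume statement 2. Given a noisy parity, halve its bias by adding noise to the labels. Conditioning on $(u_S,y)$ writes the result as a mixture of $2^{|S|+1}$ subcubes with weights at least $2^{-d-2}$. The procedure above finds $S$ in time $\poly(n,2^d,1/\gamma)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For a fixed number of components, the hardest mixtures of products are, up to a fixed polynomial in $n$, those that differ from the uniform distribution in a single Fourier coefficient. Overlapping components, very small weights and very biased variables add at most an absolute constant to the exponent. The result is an equivalence and not a lower bound: it does not determine $\beta$. It does show that any algorithm or hardness result for sparse noisy parities, with polynomial dependence on the bias, holds for mixtures with essentially the same exponent.

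The two reductions have different limits. Theorem~\ref{thm:fixed} applies to all mixtures, but the exponent of $1/\epsilon$ depends on $k$, in part through the \L{}ojasiewicz inequality. Theorem~\ref{thm:growing} loses only polynomial factors, but it needs two assumptions. The grid ensures that components which are hard to tell apart differ in few variables. The bound on the weights ensures that no undiscovered component disturbs the examples given to the solver. Some questions remain:
\begin{itemize}
\item Does Theorem~\ref{thm:growing} hold for arbitrary real means?
\item Can the parameter $1/w$ in Theorem~\ref{thm:growing} be replaced by the number of components?
\item Can the exponent of $1/\epsilon$ in Corollary~\ref{cor} be made independent of $k$?
\item Can the learner of Theorem~\ref{thm:uppergrowing} be made to return a mixture of polynomially many products?
\end{itemize}

\end{document}
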